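\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\de}{\delta}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\om}{\omega}
\newcommand{\Om}{\Omega}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cM}{\mathcal{M}}
\renewcommand\leq\leqslant
\renewcommand\geq\geqslant

\begin{document}
\title[The composability defect]{The composability defect of strictly concave trace-form entropies:\\ a lower bound and a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under suitable hypotheses, the only composable trace-form entropies are known to be those of Tsallis, which are functions of the R\'enyi entropies. We determine how large an error this uniqueness theorem can bear. We consider strictly monotone functions of trace-form entropies with a continuous, strictly concave generator, and we measure errors on the scale in which $W$ equiprobable states have entropy $\ln W$. We prove that the error of the best composition law for systems with $W^2$ states is bounded from below, up to absolute multiplicative and additive constants, by the distance to the R\'enyi family for systems with $W$ states.

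We then show that an error of order $\om(\ln W)$, with $\om\geq1$ concave and nondecreasing, forces the entropy to agree up to $o(\ln W)$ with a single R\'enyi entropy, possibly of infinite order, if and only if $\int_1^\infty\om(x)x^{-2}\,dx<\infty$. In particular, we construct entropies that are composable up to an error $O(\ln W/\ln\ln W)$ and have no R\'enyi index.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The two best known deformations of the Boltzmann--Gibbs entropy are due to R\'enyi~\cite{Renyi} and Tsallis~\cite{Tsallis}. For a probability distribution $p=(p_1,\dots,p_W)$ and an index $\al>0$, they are respectively given by
\[
R_\al(p):=\frac1{1-\al}\ln\sum_{i=1}^Wp_i^\al\,,\qquad S_\al(p):=\sum_{i=1}^W\frac{p_i^\al-p_i}{1-\al}\,.
\]
Each is an increasing function of the other, and both become the Boltzmann--Gibbs entropy at $\al=1$. We shall also need the limiting cases $R_\infty(p):=-\ln\max_ip_i$ and $R_0(p):=\ln\#\{i:p_i>0\}$.

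What sets these entropies apart is their behavior on independent systems. Let us write $p\otimes q:=(p_iq_j)$. An entropy $S$ is \emph{composable} if
\begin{equation}\label{composable}
S(p\otimes q)=\Phi(S(p),S(q))
\end{equation}
for some function $\Phi$; see~\cite{Tempesta} for the role of this axiom. Enciso and Tempesta~\cite{ET} studied it for the entropies
\begin{equation}\label{class}
S(p)=g\bigg(\sum_{i=1}^Wh(p_i)\bigg)\,,\qquad h(0)=0\,,
\end{equation}
which are said to be of \emph{trace form} when $g$ is the identity. They assume that $h\in C^2((0,1))\cap C^1([0,1])$, that $g$ and $\Phi$ are of class $C^1$ and that $g'\neq0$. Their conclusion is that composability leads to $h(t)=at+bt^\al$, so that $S$ is a function of $R_\al$ and, in the trace-form case, a multiple of $S_\al$ up to an additive constant.

Results of this kind are available under several other sets of hypotheses. Dar\'oczy~\cite{Daroczy} characterized the R\'enyi entropies among quasi-linear entropies by additivity. Unknown laws $\Phi$ were considered under analyticity assumptions by Hotta and Joichi~\cite{HJ} and by Petersen~\cite{Petersen}. Recently, Bom and Bessa~\cite{BB} have shown that, when the trace is unbounded, it suffices that $h$ be continuous and that~\eqref{composable} hold for two suitable uniform distributions~$q$. All these theorems concern exact identities. There is also a stability theory for the functional equations of information measures~\cite{KM,GM}, but there the form of the equation is prescribed and the error is bounded.

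In statistical mechanics, however, entropies are usually compared only to leading order in the size of the system, which is measured by $\ln W$. It is therefore natural to ask how far the theorems of~\cite{ET} can be improved by allowing in~\eqref{composable} an error that grows with~$W$, while the law $\Phi$ remains unknown. To our knowledge this question has not been treated before. We will answer it with a lower bound for the error and with examples that locate the exact point at which uniqueness breaks down.

Before stating the results we must say how errors are measured. We will call an entropy of the form~\eqref{class} \emph{admissible} if $g$ is strictly monotone and $h$ is continuous and strictly concave on $[0,1]$. This is essentially the class of~\cite{SMMP}, and strictly convex functions $h$ are covered by a change of sign. Thus we assume concavity, which is not required in~\cite{ET}, but no differentiability.

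The size of an error in $S$ can be changed at will by modifying~$g$, so a scale has to be fixed. We use the one given by Boltzmann's formula. The function
\[
\phi(x):=e^xh(e^{-x})\,,\qquad x\geq0\,,
\]
is continuous and strictly increasing, and $\sum_ih(p_i)=\sum_ip_i\,\phi(\ln\frac1{p_i})$. Hence we can set
\begin{equation}\label{defM}
M(p):=\phi^{-1}\bigg(\sum_{i=1}^Wh(p_i)\bigg)\,.
\end{equation}
This is a strictly monotone function of $S(p)$ that takes the value $\ln W$ on the uniform distribution $u_W:=(\frac1W,\dots,\frac1W)$. Its exponential is the usual effective number of states~\cite{Jost}. If $S$ is $R_\al$ or $S_\al$, then $M=R_\al$.

Let $\cP_W$ be the set of distributions with $W\geq2$ states, and let $\|F\|_W$ be the supremum of $|F|$ on $\cP_W$. The \emph{composability defect} of $S$ is
\begin{equation}\label{defect}
\de(W):=\inf_\Phi\,\sup_{p,q\in\cP_W}\big|M(p\otimes q)-\Phi(S(p),S(q))\big|\,.
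\end{equation}
The infimum runs over all functions $\Phi:\RR^2\to\RR$, so the law need not be continuous, associative or independent of~$W$. We will compare the defect with the distance to the R\'enyi family,
\[
d(W):=\inf_{0<\al<\infty}\|M-R_\al\|_W\,.
\]
Our first result asserts that, at every size, the only way to be nearly composable is to be nearly a R\'enyi entropy. The dependence is linear and the constants, which we have not tried to optimize, are the same for all admissible entropies.

\begin{theorem}\label{T.main}
For every admissible entropy and every $W\geq2$,
\[
\de(W^2)\geq\frac{d(W)}{600}-\frac32\,.
\]
Conversely, $\de(W)\leq3\,d(W^2)$.
\end{theorem}

In particular, the defect is subextensive, meaning that $\de(W)=o(\ln W)$, if and only if $d(W)=o(\ln W)$. This is not yet a uniqueness theorem, because the best index $\al$ may change with~$W$. Our second result characterizes the errors for which there must be a single index, and gives the optimal accuracy with which the corresponding R\'enyi entropy describes~$S$.

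\begin{theorem}\label{T.main2}
Let $\om:[0,\infty)\to[1,\infty)$ be concave and nondecreasing. Set
\[
\Om(N):=N\int_N^\infty\frac{\om(x)}{x^2}\,dx\,,
\]
and consider the condition
\begin{equation}\label{hyp}
\de(W)=O(\om(\ln W))\,.
\end{equation}
\begin{enumerate}
\item[(i)] Suppose that $\Om(1)<\infty$, so that $\Om(N)=o(N)$. For every admissible entropy satisfying~\eqref{hyp} there is a unique $\al\in(0,\infty]$ such that
\[
\|M-R_\al\|_W=O(\Om(\ln W))\,.
\]
In particular, $M(p^{\otimes n})/n\to R_\al(p)$ for every distribution $p$.
\item[(ii)] If $\Om(1)<\infty$ and $\om$ is unbounded, there is an admissible entropy satisfying~\eqref{hyp} such that, for all $\al\in(0,\infty]$,
\[
\liminf_{W\to\infty}\frac{\|M-R_\al\|_W}{\Om(\ln W)}>0\,.
\]
\item[(iii)] If $\Om(1)=\infty$, there is an admissible entropy satisfying~\eqref{hyp} such that, for every $p$, the limit points of $M(p^{\otimes n})/n$ fill the interval $[R_{2/3}(p),R_{1/3}(p)]$. Hence there is no $\al$ for which $\|M-R_\al\|_W=o(\ln W)$.
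\end{enumerate}
The entropies in \textup{(ii)} and \textup{(iii)} can be taken of trace form, with a generator that is smooth on $(0,1]$ and vanishes at $0$ and $1$.
\end{theorem}

To illustrate the statement, let us write $N:=\ln W$. An error of surface type, $O(N^\theta)$ with $0<\theta<1$, determines the entropy up to $O(N^\theta)$. An error $O(N/\ln^{1+\eta}N)$ with $\eta>0$ determines it up to $O(N/\ln^\eta N)$, and the loss of a logarithm is unavoidable. An error $O(N/\ln N)$, although still subextensive, is too large even for the entropy per copy to exist.

We close the Introduction with an outline of the proofs and of the ideas that they borrow. Since the equation only holds approximately, one cannot take variations in it as in~\cite{ET}. The substitute is a mean value theorem for quasi-arithmetic means, proved in Section~\ref{S.lemma}, which produces the index~$\al$. In Section~\ref{S.proof} we deduce Theorem~\ref{T.main}. Most of the work there goes into controlling very small probabilities uniformly in~$\al$; at one point we use the standard doubling argument for the approximate Cauchy equation~\cite{Hyers,Skof}. Theorem~\ref{T.main2} is proved in Section~\ref{S.proof2}. Its integral condition is the one that de Bruijn and Erd\H os found for nearly subadditive sequences~\cite{dBE}, which is also sharp in that setting~\cite{FR}. Tensor powers were used to characterize the $\ell_p$ norms in~\cite{AN}, and powers with a slowly oscillating exponent are a classical source of examples of Orlicz spaces~\cite[Section~4.c]{LT}. Finally, in Section~\ref{S.remarks} we obtain the optimal constant when the defect is bounded, and show that the value $\al=\infty$ cannot be omitted.

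\section{A lemma on the translates of a mean}
\label{S.lemma}

It is convenient to start by writing~\eqref{defM} as a mean. For a random variable $X$ with finitely many values, all in the domain of $\phi$, and for $\la\in\RR$, we set
\[
\cM(X):=\phi^{-1}\big(\EE\,\phi(X)\big)\,,\qquad K_\la(X):=\frac1\la\ln\EE\,e^{\la X}\,,
\]
with $K_0(X):=\EE X$. Recall that, if $X$ is not constant, $\la\mapsto K_\la(X)$ is an increasing homeomorphism from $\RR$ onto $(\min X,\max X)$. If $X_p$ takes the value $\ln\frac1{p_i}$ with probability $p_i$, then
\begin{equation}\label{dictionary}
M(p)=\cM(X_p)\,,\qquad M(p\otimes u_n)=\cM(X_p+\ln n)\,,\qquad R_\al(p)=K_{1-\al}(X_p)\,.
\end{equation}
Thus composing with a uniform distribution amounts to a translation.

A theorem that goes back to Nagumo~\cite{Nagumo} says that the $K_\la$ are the only means of this kind that commute with translations. The following lemma is a version of this fact that applies to every $\phi$. Its point is that $\la$ does not depend on~$X$.

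\begin{lemma}\label{L.mean}
Let $\ell>0$ and let $\phi$ be continuous and strictly increasing on $[0,2\ell]$. There is a real number $\la$ with the following property: for every random variable $X$ with finitely many values, all in $[0,\ell]$, one can find $y\in[0,\ell]$ such that
\[
\cM(X+y)=K_\la(X)+y\,.
\]
\end{lemma}

\begin{proof}
The statement is trivial for constant variables, so we only consider nonconstant ones. Let us first fix an arbitrary $\la$ and define, for $y\in[0,\ell]$,
\[
F_X(y):=\EE\,\phi(X+y)-\phi(K_\la(X)+y)\,.
\]
This has the same sign as $\cM(X+y)-y-K_\la(X)$. We claim that there are no variables $X,Y$ such that $F_X>0$ and $F_Y<0$ everywhere on $[0,\ell]$.

Let $e_\la(s):=\int_0^se^{\la v}\,dv$ and $e_\la^+:=\max(e_\la,0)$, and consider the continuous function
\[
b_X(s):=\EE\,e_\la^+(X-s)-e_\la^+(K_\la(X)-s)\,,\qquad s\in[0,\ell]\,.
\]
Since $\EE\,e_\la(X-s)=e_\la(K_\la(X)-s)$, the convexity of the positive part gives $b_X\geq0$. Moreover, $b_X(K_\la(X))>0$ because $X$ is not constant.

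Any function $w\in C^2([0,\ell])$ satisfies
\[
w(x)=w(0)+w'(0)\,e_\la(x)+\int_0^\ell e_\la^+(x-s)\,(w''-\la w')(s)\,ds\,,
\]
by the variation of constants formula. If $\phi$ is of class $C^2$, we can apply this to $w=\phi(\cdot+y)$. The first two terms do not contribute to $F_X$, and we get
\[
F_X(y)=\int_0^\ell b_X(s)\,(\phi''-\la\phi')(s+y)\,ds\,.
\]
Integrating against $b_Y(y)$ yields an expression that is symmetric in $X$ and $Y$, so
\begin{equation}\label{symmetry}
\int_0^\ell b_Y(y)\,F_X(y)\,dy=\int_0^\ell b_X(y)\,F_Y(y)\,dy\,.
\end{equation}
We have not used the monotonicity of $\phi$ to derive this identity, and both sides are continuous under uniform convergence of $\phi$. Hence~\eqref{symmetry} holds for every continuous~$\phi$. This proves the claim, since otherwise the two sides would have opposite signs.

We now let $\la$ vary. The values of $\cM(X+y)-y$ with $y\in[0,\ell]$ form a compact interval contained in $(\min X,\max X)$. Therefore the set $I_X$ of those $\la$ for which $K_\la(X)$ is one of these values is a nonempty compact interval. If $I_Y$ lay strictly to the left of $I_X$, any $\la$ between them would give $F_X>0$ and $F_Y<0$ on $[0,\ell]$, which is impossible. So the compact intervals $I_X$ intersect pairwise, and consequently they have a common point~$\la$.
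\end{proof}

\section{Proof of Theorem~\ref{T.main}}
\label{S.proof}

We identify distributions that differ by a permutation or by zero entries, so that $\cP_W\subset\cP_{W+1}$. Let $\sigma_k(p)$ be the sum of the $k$ largest entries of $p$. One says that $p$ \emph{majorizes} $q$ if $\sigma_k(p)\geq\sigma_k(q)$ for all $k$. In this case $\sum h(p_i)\leq\sum h(q_i)$ for every continuous concave $h$ with $h(0)=0$~\cite{MOA}, so $M(p)\leq M(q)$. From this and from the fact that $M(p)$ is a mean of $X_p$ we obtain
\begin{equation}\label{trivial}
R_\infty(p)\leq M(p)\leq R_0(p)\,.
\end{equation}
These remarks apply in particular to $M=R_\al$.

The converse inequality in the theorem is immediate. Indeed, we can take $\Phi(S(p),S(q)):=M(p)+M(q)$ in~\eqref{defect}, and the additivity of $R_\al$ then gives $\de(W)\leq3\|M-R_\al\|_{W^2}$ for all $\al$.

To prove the lower bound we fix $W$ and set
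\[
V:=W^2\,,\qquad D:=2\de(V)+3\,.
\]
We have to show that $d(W)\leq300D$. As $d(W)\leq\ln W$ by~\eqref{trivial}, we may assume that
\begin{equation}\label{large}
\ln W>300D\,.
\end{equation}
The argument has four steps.

\subsubsection*{Step 1: Distributions without small probabilities}

Let $p,q\in\cP_V$, and choose an integer $1\leq n<V$ with $\ln n\leq M(p)\leq\ln(n+1)$. By continuity, the segment joining $u_n$ to $u_{n+1}$ contains a distribution $p'$ with $S(p')=S(p)$. It has at most $n+1$ nonzero entries, none of them larger than $1/n$. Let us choose $m$ and $q'$ for $q$ in the same way. By~\eqref{trivial}, $M(p'\otimes q')$ lies in the interval
\[
\big[\ln(nm),\,\ln((n+1)(m+1))\big]\,,
\]
which has length at most $\ln4$ and also contains $M(p)+M(q)$. On the other hand, $|M(p\otimes q)-M(p'\otimes q')|\leq2\de(V)$ by the definition of the defect. Hence
\begin{equation}\label{additive}
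|M(p\otimes q)-M(p)-M(q)|\leq D-1\qquad\text{for all }p,q\in\cP_V\,.
\end{equation}

Any $y\in[0,\ln V]$ lies between $\ln n$ and $\ln(n+1)$ for some $1\leq n<V$, and $\cM(X_p+y)$ is increasing in $y$. Using~\eqref{dictionary} and~\eqref{additive} with $q=u_n$ and $q=u_{n+1}$, we find that
\[
|\cM(X_p+y)-y-M(p)|\leq D-1+\ln2\leq D\,.
\]
Let $\cQ\subset\cP_V$ be the set of distributions whose nonzero entries are at least $1/V$. For $p\in\cQ$ the variable $X_p$ takes values in $[0,\ln V]$, so Lemma~\ref{L.mean} provides a real number $\la$ such that
\begin{equation}\label{onQ}
|M(p)-K_\la(X_p)|\leq D\qquad\text{for all }p\in\cQ\,.
\end{equation}
It remains to deal with probabilities smaller than $1/V$. They will turn out to be negligible when $\la\leq\frac12$, while for $\la>\frac12$ a different argument is needed.

\subsubsection*{Step 2: The case $\la\leq\frac12$}

Set $\al:=1-\la\geq\frac12$ and take $p\in\cP_W$. Let $p^-$ be obtained from $p$ by deleting the entries smaller than $W^{-2}$, whose total mass is less than $1/W$, and normalizing. Let $p^+:=(1-\frac1W)p+\frac1Wu_W$. Both distributions belong to $\cQ$, and for $1\leq k\leq W$ one has
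\begin{equation}\label{sandwich}
\Big(1-\frac1W\Big)^2\sigma_k(p^-)\leq\sigma_k(p^+)\leq\sigma_k(p)\leq\sigma_k(p^-)\,.
\end{equation}
In particular $M(p^-)\leq M(p)\leq M(p^+)$, and the same holds for $R_\al$.

To compare $p^+$ with $p^-$ uniformly in $\al$, we introduce the distribution $r$ that has one entry equal to $1-4/W$ and $2W$ entries equal to $2/W^2$. It satisfies $\sigma_k(r)\leq1-2/W$ for $k\leq W$. The $k$ largest entries of a tensor product can be found among the products of the $k$ largest entries of its factors, so~\eqref{sandwich} gives
\[
\sigma_k(p^-\otimes r)\leq\sigma_k(p^-)\,\sigma_k(r)\leq\sigma_k(p^+)
\]
for $k\leq W$. For larger $k$ we have $\sigma_k(p^+)=1$. Thus $p^+$ majorizes $p^-\otimes r$, and
\[
R_\al(p^+)-R_\al(p^-)\leq R_\al(r)\leq R_{1/2}(r)\leq2\ln(1+2\sqrt2)<3\,.
\]
Applying~\eqref{onQ} to $p^+$ and $p^-$, we conclude that $|M(p)-R_\al(p)|\leq D+3\leq2D$. This proves the theorem in this case.

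\subsubsection*{Step 3: If $\la>\frac12$, the function $\phi$ grows exponentially}

From now on $\la>\frac12$. All that we shall retain from~\eqref{onQ} is that
\begin{equation}\label{lower}
M(p)\geq R_{1/2}(p)-D\qquad\text{for all }p\in\cQ\,.
\end{equation}
Replacing $h(t)$ by $ah(t)+bt$ with $a>0$ turns $\phi$ into $a\phi+b$ and does not change~$M$. We may therefore assume that $\phi(\ln2)=1$ and $\phi(\ln4)=2$, that is, $h(\frac12)=h(\frac14)=\frac12$. By concavity, $h$ is then increasing and positive on $(0,\frac14]$. Let us define
\[
\chi(x):=\begin{cases}x/2&\text{if }0\leq x\leq\ln4\,,\\-\ln h(e^{-x})&\text{if }x\geq\ln4\,,\end{cases}\qquad\psi(x):=x-\chi(x)\,,
\]
so that $\psi=\ln\phi$ on $[\ln4,\infty)$. The functions $\chi$ and $\psi$ are continuous and increasing, vanish at $0$ and add up to $x$. Hence both are $1$-Lipschitz. Furthermore, $\chi(x)\to\infty$ as $x\to\infty$. If no entry of $p$ exceeds $\frac14$, then $M(p)\geq\ln4$ and
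\begin{equation}\label{Z}
\psi(M(p))=\ln Z(p)\,,\qquad\text{where }Z(p):=\sum_ih(p_i)\geq2\,.
\end{equation}

The goal of this step is to show that
\begin{equation}\label{growth}
\psi(x)-\psi(z)\geq\frac{x-z}2-D\qquad\text{for }0\leq z\leq x\leq\ln V\,.
\end{equation}
Since $\psi$ has slope $\frac12$ on $[0,\ln4]$, it is enough to consider $z\geq\ln4$. Set $\theta:=e^{(z+D-x)/2}$. As $D/2\geq\ln4$, the estimate~\eqref{growth} will follow from
\begin{equation}\label{theta}
\phi(z)\leq4\theta\,\phi(x)\,.
\end{equation}
This is obvious if $\theta\geq\frac14$. Otherwise we take $n:=\lceil\theta e^x\rceil$, which satisfies $ne^{-x}\leq2\theta\leq\frac12$ because $\theta e^x\geq1$. The distribution $r$ with $n$ entries equal to $e^{-x}$ and one entry equal to $1-ne^{-x}$ belongs to $\cQ$, so~\eqref{lower} yields
\[
M(r)\geq2\ln(ne^{-x/2})-D\geq z\,.
\]
The last entry of $r$ is at least $\frac12$, and consequently
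\[
\phi(z)\leq\EE\,\phi(X_r)\leq\phi(\ln2)+2\theta\,\phi(x)=1+2\theta\,\phi(x)\,.
\]
Since $\phi(z)\geq2$, this implies~\eqref{theta}.

\subsubsection*{Step 4: If $\la>\frac12$, the function $h$ is close to a power}

Let $T$ be defined by $\chi(T)=\ln W$, and notice that $T\geq\ln W$. We claim that
\begin{equation}\label{Cauchy}
|\chi(x+y)-\chi(x)-\chi(y)|\leq24D\qquad\text{for all }x,y\in[0,T]\,.
\end{equation}

Set $L:=8D$, and suppose first that $\psi(x)<L$. By~\eqref{growth} and~\eqref{large} we have $\psi(\ln V)\geq\ln W-D>L$. Hence $x<\ln V$, and~\eqref{growth} with $z=0$ gives $x\leq18D$. Both $\chi(x)$ and $\chi(x+y)-\chi(y)$ lie in $[0,x]$, so~\eqref{Cauchy} holds. The case $\psi(y)<L$ is symmetric.

Suppose now that $\psi(x),\psi(y)\geq L$. The integer $n_x:=\lfloor e^{L+\chi(x)}\rfloor$ satisfies
\begin{equation}\label{nx}
n_xe^{-x}\leq1\,,\qquad n_x+4\leq e^LW+4\leq V\,,\qquad\tfrac12e^L\leq n_xh(e^{-x})\leq e^L\,.
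\end{equation}
Let $r_x\in\cP_V$ consist of $n_x$ entries equal to $e^{-x}$ and four equal entries that share the remaining mass. No entry exceeds $\frac14$, so $\frac12e^L\leq Z(r_x)\leq e^L+2$. By~\eqref{Z} we get $|\psi(M(r_x))-L|\leq1$. Combining this with the inequality $\psi(s)\leq s$ and with~\eqref{growth}, we obtain
\[
L-1\leq M(r_x)\leq2(L+1)+2D\leq19D\,.
\]
The same holds for $r_y$, so~\eqref{additive} implies
\[
M(r_x)+7D\leq M(r_x\otimes r_y)\leq39D\leq\ln V\,.
\]
Using~\eqref{growth} once more, we find that $\psi(M(r_x\otimes r_y))\geq L-1+\frac52D\geq L+6$. Therefore
\[
e^{L+6}\leq Z(r_x\otimes r_y)\leq e^{39D}\,.
\]
The sum $Z(r_x\otimes r_y)$ contains the term $n_xn_yh(e^{-x-y})$. Because $h$ is increasing on $[0,\frac14]$, the rest of the sum is nonnegative and at most
\[
4n_xh(e^{-x})+4n_yh(e^{-y})+16h(\tfrac14)\leq9e^L\,.
\]
It follows that $e^L\leq n_xn_ye^{-\chi(x+y)}\leq e^{39D}$. By~\eqref{nx}, this gives
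\[
-L\leq\chi(x)+\chi(y)-\chi(x+y)\leq39D-2L+\ln4\,,
\]
which proves~\eqref{Cauchy}.

Next we set $\be:=\chi(T)/T\in(0,1]$ and $\xi(x):=\chi(x)-\be x$. The function $\xi$ is $1$-Lipschitz, vanishes at $T$ and also satisfies~\eqref{Cauchy}. Let $x$ be a point at which $|\xi|$ attains its maximum $\mu$ on $[0,T]$. Then $|\xi(2x)|\geq2\mu-24D$. We also have $|\xi(2x)|\leq\mu+24D$: this is clear if $2x\leq T$, and otherwise it follows from~\eqref{Cauchy} applied to $T$ and $2x-T$. Hence $\mu\leq48D$, that is,
\begin{equation}\label{linear}
|\chi(x)-\be x|\leq48D\qquad\text{for }0\leq x\leq T\,.
\end{equation}
By~\eqref{growth}, $\chi(\ln W)\leq\frac12\ln W+D$. Together with~\eqref{linear} and~\eqref{large}, this shows that $\be\leq\frac12+\frac{49}{300}<\frac23$.

Finally, take $p\in\cP_W$ and let $\tilde p:=p\otimes u_4$. We will compare $Z(\tilde p)$ with $\sum_i\tilde p_i^{\,\be}$. Both sums are at least~$1$. For the entries $t\geq e^{-T}$, the ratio $h(t)/t^\be$ lies between $e^{-48D}$ and $e^{48D}$. For the other entries, of which there are at most $4W$, both $h(t)$ and $t^\be$ lie in $[0,1/W]$. So each sum is at most $5e^{48D}$ times the other, and~\eqref{Z} gives
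\[
|\psi(M(\tilde p))-(1-\be)R_\be(\tilde p)|\leq49D\,.
\]
As $M(\tilde p)\leq T+\ln4$, we also have
\[
|\psi(M(\tilde p))-(1-\be)M(\tilde p)|=|\xi(M(\tilde p))|\leq49D\,.
\]
Since $1-\be>\frac13$, we obtain $|M(\tilde p)-R_\be(\tilde p)|\leq294D$. By~\eqref{additive} this implies $|M(p)-R_\be(p)|\leq295D$, and Theorem~\ref{T.main} follows.

\section{Proof of Theorem~\ref{T.main2}}
\label{S.proof2}

In this section $C$ stands for constants that may depend on $\om$ and on the entropy, but not on $W$. By concavity, $\om(sx)\leq s\,\om(x)$ for $s\geq1$. When $\Om$ is finite, the formula
\[
\Om(N)=\int_1^\infty\frac{\om(Ns)}{s^2}\,ds
\]
shows that it is nondecreasing and that $\om\leq\Om$; in particular, $\om(N)=o(N)$ in this case. We will use the test distribution $\hat p:=(\frac13,\frac23)$, for which $R_\al(\hat p)$ is strictly decreasing in $\al\in[0,\infty]$.

\subsubsection*{Step 1: Convergence of the index}

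Let us prove (i). By Theorem~\ref{T.main} and~\eqref{hyp}, for each $W\geq2$ there is an index $\al(W)\in(0,\infty)$ such that
\begin{equation}\label{running}
\|M-R_{\al(W)}\|_W\leq C\om(\ln W)\,.
\end{equation}
Fix $W$, and write $N:=\ln W$ and $\al_k:=\al(W^{2^k})$ for $k\geq0$. If $p\in\cP_W$, we can apply~\eqref{running} to $p^{\otimes2^k}$ at the sizes $W^{2^k}$ and $W^{2^{k+1}}$. The additivity of the R\'enyi entropies then gives
\[
\|R_{\al_{k+1}}-R_{\al_k}\|_W\leq C\,2^{-k}\om(2^kN)\leq2C\int_{2^k}^{2^{k+1}}\frac{\om(Ns)}{s^2}\,ds\,.
\]
Hence $R_{\al_k}$ converges uniformly on $\cP_W$, and the limit is within $C\Om(N)$ of $M$.

Passing to a subsequence of $(\al_k)$ that converges in $[0,\infty]$, we see that the limit is $R_\al$ for some $\al\in[0,\infty]$. It is continuous on $\cP_W$ and $R_0$ is not, so $\al>0$. By~\eqref{running},
\[
R_\al(\hat p)=\lim_{k\to\infty}2^{-k}M(\hat p^{\otimes2^k})\,.
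\]
This shows that $\al$ does not depend on $W$. Any index satisfying the estimate in (i) must obey the same identity, so $\al$ is unique.

\subsubsection*{Step 2: An entropy with a slowly varying index}

The examples in (ii) and (iii) come from a single construction. We may assume that $\om(x)=o(x)$. If this fails, we are in case (iii) and $\om(x)/x$ decreases to a positive limit. It is then enough to prove the result for the function $1+\int_0^xdv/\ln(e+v)$, which is $o(x)$, is $O(\om(x))$ and still makes the integral diverge.

We may also assume that $\om$ is smooth on $(0,\infty)$. For this we replace it by $\int\om(sx)\rho(s)\,ds$, where $\rho$ is a smooth probability density supported in $[1,2]$. The new function is concave and nondecreasing, and lies between $\om$ and $2\om$.

Let $\kappa>0$ be such that $\gamma:=\kappa\,\om(1)\leq\frac1{10}$. For $x\geq0$ we set
\[
\tau(x):=\kappa\int_1^{1+x}\frac{\om(v)}{v^2}\,dv\,,\qquad a(x):=\frac12+\frac16\sin\tau(x)\,,\qquad\chi(x):=x\,a(x)\,.
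\]
We define the trace-form entropy
\begin{equation}\label{example}
S(p):=\sum_i\big(h(p_i)-p_i\big)\,,\qquad h(t):=t^{a(\ln\frac1t)}\,,\quad h(0):=0\,.
\end{equation}
The function $h$ is smooth on $(0,1]$, and it is continuous at $0$ because $t^{2/3}\leq h(t)\leq t^{1/3}$.

Let us check that $h$ is strictly concave. For $v\geq1$ we have $0\leq\om'(v)\leq\om(v)/v\leq\om(1)$, so
\[
0\leq\tau'(x)\leq\frac\gamma{1+x}\,,\qquad|\tau''(x)|\leq\frac{2\gamma}{(1+x)^2}\,.
\]
It follows that $\chi'=a+xa'\in[\frac14,\frac34]$ and that $|\chi''|=|2a'+xa''|\leq\gamma<\frac3{16}$. Since $h(t)=e^{-\chi(x)}$ with $x=\ln\frac1t$, we have
\begin{equation}\label{second}
t^2h''(t)=-\big[\chi''(x)+\chi'(x)(1-\chi'(x))\big]\,h(t)\,,
\end{equation}
which is negative. Thus $S$ is admissible, and~\eqref{defM} reads
\begin{equation}\label{Mexample}
M(p)-\chi(M(p))=\ln\sum_ih(p_i)\,.
\end{equation}

We now estimate the defect. Given $W$, let $T:=3\ln W$, $\be:=a(T)$ and $B:=\om(1+T)\leq5\om(\ln W)$. For $0\leq x\leq T$,
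\[
|\chi(x)-\be x|\leq x\,\big(\tau(T)-\tau(x)\big)\leq\kappa Bx\int_{1+x}^\infty\frac{dv}{v^2}\leq B\,.
\]
If $p\in\cP_W$, the sums $\sum h(p_i)$ and $\sum p_i^\be$ are at least $1$, and the entries smaller than $e^{-T}=W^{-3}$ contribute at most $1$ to each of them. Hence each sum is at most $2e^B$ times the other. As $M(p)\leq T$, Equation~\eqref{Mexample} gives $(1-\be)|M(p)-R_\be(p)|\leq2B+\ln2$. Therefore
\begin{equation}\label{close}
\|M-R_{a(3\ln W)}\|_W\leq C\om(\ln W)\,,
\end{equation}
and~\eqref{hyp} follows from the converse inequality in Theorem~\ref{T.main}. Applying~\eqref{close} to the tensor powers of a distribution $p\in\cP_W$, we also find that
\begin{equation}\label{percopy}
\frac{M(p^{\otimes n})}n=R_{a(3n\ln W)}(p)+o(1)\qquad\text{as }n\to\infty\,.
\end{equation}

\subsubsection*{Step 3: The divergent case}

If $\Om(1)=\infty$, the sequence $\tau(3n\ln W)$ tends to infinity and its increments tend to zero. The set of limit points of $a(3n\ln W)$ is then $[\frac13,\frac23]$, and (iii) follows from~\eqref{percopy}.

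\subsubsection*{Step 4: The convergent case}

Suppose that $\Om(1)<\infty$ and that $\om$ is unbounded. We take $\kappa$ so small that, in addition, $\tau\leq1$. Then $a(x)$ increases to a limit $\al_*\leq\frac23$. Since $\cos1>\frac12$, for $x\geq1$ we have
\[
x\,\big(\al_*-a(x)\big)\geq\frac{\kappa x}{12}\int_{1+x}^\infty\frac{\om(v)}{v^2}\,dv\geq\frac\kappa{24}\,\Om(x)\,.
\]
For $W\geq3$, let $x:=(\ln W)/\al_*$ and let $p\in\cP_W$ have $W-1$ entries equal to $e^{-x}$. Then $\sum p_i^{\al_*}\leq2$, so $R_{\al_*}(p)\leq3\ln2$. On the other hand, \eqref{Mexample} gives
\[
M(p)\geq\ln(W-1)-x\,a(x)\geq x\,\big(\al_*-a(x)\big)-\ln2\,.
\]
Consequently,
\[
\|M-R_{\al_*}\|_W\geq\frac\kappa{24}\,\Om(\ln W)-4\ln2\,.
\]
As $\Om\geq\om$ tends to infinity, this proves (ii) for $\al=\al_*$.

If $\al\neq\al_*$, we use the distribution $\hat p^{\otimes n}$ with $n:=\lfloor\log_2W\rfloor$. By~\eqref{percopy}, $M(\hat p^{\otimes n})/n$ tends to $R_{\al_*}(\hat p)\neq R_\al(\hat p)$. Hence $\|M-R_\al\|_W$ is at least a positive multiple of $\ln W$ for large $W$. Since $\Om(\ln W)=o(\ln W)$, the proof of Theorem~\ref{T.main2} is complete.

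\section{The case of a bounded defect}
\label{S.remarks}

We finish with two observations about entropies whose defect is bounded. Because of its additive constant, Theorem~\ref{T.main} does not distinguish a small defect from one of order~$1$. The first observation is that, when the bound on the defect holds at all sizes, there is an estimate with no additive term and with the best possible constant.

\begin{proposition}\label{P.bounded}
Let $S$ be an admissible entropy with $\de(W)\leq\ep$ for all $W$. Then there are an index $\al\in(0,\infty]$ and a function $G$ such that
\begin{equation}\label{sharp}
|G(S(p))-R_\al(p)|\leq\ep
\end{equation}
for all distributions $p$. For each $\ep>0$ there is an admissible trace-form entropy satisfying the hypothesis for which no choice of $\al$ and $G$ gives a smaller bound.
\end{proposition}

\begin{proof}
By Theorem~\ref{T.main2} with $\om\equiv1$, there is an index $\al$ such that $M-R_\al$ is bounded on the set of all distributions. If $S(p)=S(p')$, then $|M(p\otimes r)-M(p'\otimes r)|\leq2\ep$ for every~$r$. Replacing the factors one at a time, we get
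\[
|M(p^{\otimes n})-M((p')^{\otimes n})|\leq2\ep n\,.
\]
Dividing by $n$ and letting $n\to\infty$ yields $|R_\al(p)-R_\al(p')|\leq2\ep$. So~\eqref{sharp} holds if $G(s)$ is the average of the supremum and the infimum of $R_\al$ on the level set $\{S=s\}$.

To prove the optimality, we consider the admissible trace-form entropy
\[
S:=R_1+2\ep S_2\,,\qquad S_2(p)=1-\sum_ip_i^2\in[0,1]\,.
\]
It satisfies
\[
S(p\otimes q)=S(p)+S(q)-2\ep S_2(p)S_2(q)\,.
\]
Here $M=\phi^{-1}(S)$ with $\phi(x)=x+2\ep(1-e^{-x})$, and $\phi^{-1}$ is $1$-Lipschitz. Hence $M(p\otimes q)$ lies in an interval of length at most $2\ep$ that is determined by $S(p)$ and $S(q)$. This means that $\de(W)\leq\ep$. Notice also that $|M-R_1|\leq2\ep$.

Suppose that~\eqref{sharp} holds for some $\al$ and $G$ with a bound $\ep'$ in place of $\ep$. Given $p$, let $p'$ be the distribution with the same entropy constructed in Step~1 of Section~\ref{S.proof}. Then $|R_\al(p)-R_\al(p')|\leq2\ep'$, and $|R_\al(p')-M(p)|\leq\ln2$ by~\eqref{trivial}. Thus $R_\al-R_1$ is bounded. Being additive, it must vanish, so $\al=1$.

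Now fix $n\geq2$. The distributions of arbitrary length with $p_1\geq1-1/n$ form a convex set on which $S$ takes the value $0$ and is unbounded above. So one of them satisfies $S(p)=S(u_n)$. As $S_2(p)\leq2/n$, we obtain
\[
2\ep'\geq R_1(p)-R_1(u_n)=2\ep\,\big(S_2(u_n)-S_2(p)\big)\geq2\ep\Big(1-\frac3n\Big)\,.
\]
Letting $n\to\infty$, we conclude that $\ep'\geq\ep$.
\end{proof}

The second observation is that the index $\al=\infty$, which does not appear in~\cite{ET}, is needed as soon as any error is allowed. Given $\ep>0$, let us take
\[
S(p):=-\sum_ih(p_i)\,,\qquad h(t):=t\exp\Big[-\frac1\ep\Big(1+\ln\frac1t\Big)^2\Big]\,,\quad h(0):=0\,.
\]
Formula~\eqref{second} applies with $\chi(x)=x+(1+x)^2/\ep$. Since $\chi'(\chi'-1)>2/\ep=\chi''$, the function $-h$ is strictly concave and $S$ is admissible.

Let us write $m:=R_\infty(p)$. Keeping only the largest probability in the sum $\sum h(p_i)$, we find that
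\[
(1+M(p))^2\leq(1+m)^2+\ep m\,.
\]
Together with~\eqref{trivial}, this gives $0\leq M-R_\infty\leq\ep/2$. As $R_\infty$ is additive, it follows that $\de(W)\leq\ep$ for all $W$. However, evaluating on the tensor powers of $\hat p$ shows that, for each finite $\al$, the norm $\|M-R_\al\|_W$ is at least a positive multiple of $\ln W$ for large~$W$. Thus an admissible entropy can have an arbitrarily small defect, uniformly in the size, and still differ by an extensive amount from each R\'enyi entropy of finite order.

\end{document}
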